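# Minimax Rates for the Conditional Cumulative Hazard When the Covariates Move

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local linear fitting estimates a conditional cumulative hazard function at essentially the rate $n^{-2/(p+4)}$ when the $p$ covariates are fixed in time and the hazard rate has two derivatives in them. We determine how far this rate extends when the covariates move and the hazard rate is rougher than its integral over time. Subjects are independent and identically distributed, and the covariate density among those at risk is assumed only to be bounded above and below near the point of interest. Suppose that the cumulative hazard has smoothness $\beta$ in the covariate, that the hazard rate has smoothness $\gamma\le\beta$, and that the covariate has a generator of order $r\in[0,2]$. Here $r=1$ covers motion at bounded speed and $r=2$ covers Itô processes with bounded coefficients. We show that the minimax exponent is the smaller of $\beta/(2\beta+p)$ and $\max(\gamma,\beta-r)/p$. For $\beta=2$ and a merely bounded hazard rate, the classical rate therefore survives motion at bounded speed if and only if $p\le4$, and no polynomial rate is possible over Itô covariates. The exponent is attained by fitting very locally and then averaging. An example shows that local linear fitting with a single bandwidth can miss it.

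*Keywords and phrases:* Counting process; generator; local polynomial; lower bound; moment matching; time-dependent covariate.

## 1 Introduction and Summary

Suppose that a subject whose covariate vector at time $t$ is $Z(t)\in\mathbb R^p$ fails at rate $\alpha(t,Z(t))$. We consider estimation of

$$A(t,z)=\int_0^t\alpha(u,z)\,du \tag{1.1}$$

at a fixed value of $z$, with no structural assumption on $\alpha$.

Beran (1981) estimated (1.1) by localizing the Nelson–Aalen estimator, and limit theorems for such estimators were given by Dabrowska (1987) and McKeague and Utikal (1990). Li and Doss (1993) replaced the local average by a local linear regression at each failure time. They allowed time-dependent covariates in their general theorems, but verified the conditions of those theorems only for covariates that are constant in time. Assuming a second-order expansion of $\alpha(t,\cdot)$ uniformly in $t$, and a Lipschitz design density, they obtained rates just short of $n^{-2/(p+4)}$. By analogy with ordinary regression they argued that nothing better should be expected.

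Their smoothness assumption concerns $\alpha$, although the function being estimated is $A$. The distinction matters because integration over time can smooth in $z$. For example, let $t$ be time on study and let $z$ be current age. A cohort effect contributes a term $g(z-t)$ to $\alpha$, and its contribution to $A$ has one more derivative than $g$. We may therefore ask whether smoothness of $A$ is enough.

The answer depends on how the covariates move. Let $A(t,\cdot)$ have Hölder smoothness $\beta$ and let $\alpha(t,\cdot)$ have smoothness $\gamma\in[0,\beta]$. Let the generator of the covariate process have order $r\in[0,2]$, and put

$$s=\max(\gamma,\ \beta-r). \tag{1.2}$$

For independent and identically distributed subjects, with a design density that is bounded above and below but need not be smooth, we prove that the minimax risk $R_n$ satisfies

$$\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\min\Big\{\frac{\beta}{2\beta+p},\ \frac sp\Big\}. \tag{1.3}$$

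An informal explanation is as follows. In a window of width $\delta$ the Taylor remainder of $A$ has size $\delta^\beta$. To exploit this one must integrate by parts in time, and the population of the window turns over about $\delta^{-r}$ times. The bias of a local fit is thus $\delta^{\beta-r}$, or $\delta^\gamma$ if that is smaller. The window can be shrunk to the spacing $n^{-1/p}$ between subjects, and the resulting variance can be removed by averaging the fitted cumulative hazards. Our lower bound shows that no procedure improves on the exponent obtained in this way.

Kernel estimators of the hazard rate with time-dependent covariates were studied by Nielsen and Linton (1995) and Linton, Nielsen and van de Geer (2003). Minimax bounds for the hazard rate with fixed covariates are due to Comte, Gaïffas and Guilloux (2011). These papers assume that the hazard rate is smooth, and their rates do not involve the motion of the covariate. Targets that are smoother than an underlying regression function also arise in causal inference; see Kennedy, Balakrishnan, Robins and Wasserman (2024). The dose-response problem of Bonvini and Kennedy (2022) is the closest analogue of ours, with time in the role of the confounder.

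Two of our tools have precedents. Smoothing an undersmoothed pilot estimate is a familiar device; see Fan and Zhang (1999). Hiding a signal by perturbing a design and a regression function together goes back to Robins and Ritov (1997) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Aronow and Lopatto (2026) match density-weighted moments of high order in sparsely occupied cells, and we use that idea; see also Hou and Li (2026) for treatment effects under rough designs. In our problem the design must be produced by paths whose motion is constrained and fully observed. We achieve this by letting the subjects follow a fixed random walk and perturbing only the *timing* of its steps.

Section 2 describes the model and the estimator. Section 3 states the upper bound (Theorem 1) and the lower bound (Theorem 2). Section 4 treats $\beta=2$ and shows that the kernel estimator of Li and Doss is not rate optimal when $r=1$ and $\gamma<2$ (Theorem 3). Proofs are in Section 5.

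## 2 The Model and the Estimator

### 2.1 Counting Processes with Moving Covariates

We observe $n$ independent copies $(N_i,Y_i,Z_i)$ of a triple $(N,Y,Z)$ on $[0,1]$. The at-risk indicator $Y$ and the covariate $Z$ are predictable, and $N$ is a counting process with intensity $Y(t)\alpha(t,Z(t))$, where $\alpha\ge0$ is a Borel function. Write $M_i$ for $N_i$ minus its compensator. The $M_i$ are orthogonal local martingales.

We take the point of interest to be $z=0$ and impose conditions only on $Q=[-1,1]^p$. Let $X(t)=Z(t)$ when $Y(t)=1$, and let $X(t)$ be an extra point $\dagger$ otherwise. Functions of the covariate are set to zero at $\dagger$.

### 2.2 A Two-Stage Estimator

Fix $\beta>0$, put $m=\lceil\beta\rceil-1$, and let $U(y)$ be the vector of monomials in $y\in\mathbb R^p$ of degree at most $m$. Let $w$ be a smooth density with compact support in $(-1,1)^p$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$.

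For $n\ge4^p$ put $\delta_j=2^jn^{-1/p}$, $0\le j\le J$, where $J$ is the last index with $\delta_J\le1/4$. For $x\in[-1/2,1/2]^p$ define

$$\begin{aligned}
G_j(t,x)&=\sum_{i=1}^n(wUU')\Big(\frac{X_i(t)-x}{\delta_j}\Big),\\
\pi_j(t,x)&=\chi(\det G_j)\prod_{l<j}\{1-\chi(\det G_l)\},\\
\ell_{ij}(t,x)&=\pi_j\,U(0)'G_j^{-1}(wU)\Big(\frac{X_i(t)-x}{\delta_j}\Big),
\end{aligned} \tag{2.1}$$

with $\ell_{ij}=0$ when $\pi_j=0$. These are local polynomial weights. The factors $\pi_j$ select, in a smooth way, the smallest windows in which the fit is stable.

For the second stage, let $K$ be bounded and supported in $[-1/2,1/2]^p$, with $\int KU=U(0)$. Put $h=n^{-1/(2\beta+p)}$ and $K_h(x)=h^{-p}K(x/h)$. Our estimator of $A(t,0)$ is

$$\hat A(t)=\int K_h(x)\sum_{j=0}^J\sum_{i=1}^n\int_0^t\ell_{ij}(u,x)\,dN_i(u)\,dx. \tag{2.2}$$

For $\beta=2$ the inner expression is the estimator of Li and Doss with a very small window that varies over time. Neither $\gamma$ nor $r$ is needed to compute (2.2).

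## 3 The Minimax Rate

### 3.1 Notation and Assumptions

Let $\|\phi\|_0=\sup_Q|\phi|$. For $a>0$, let $\|\phi\|_a$ be the Hölder norm on $Q$. It is the largest supremum of the derivatives of order at most $\lceil a\rceil-1$, plus the largest Hölder constant, of exponent $a-\lceil a\rceil+1$, of those of top order. Thus $\|\phi\|_2<\infty$ means that $\phi$ has a Lipschitz gradient.

Fix $\beta>0$, $0\le\gamma\le\beta$, $0\le r\le2$, and constants $B,L>0$, $0<c_0\le4^{-p-2}$ and $C_0\ge1$. The numerical restrictions on $c_0$ and $C_0$ serve only to admit our examples. Let $\mathcal P(\beta,\gamma,r)$ be the class of models satisfying the following conditions.

**(C1)** For every $t$, the law of $X(t)$ has on $Q$ a density with values in $[c_0,C_0]$.

**(C2)** For every $t$, $\|\alpha(t,\cdot)\|_\gamma\le B$ and $\|A(t,\cdot)\|_\beta\le B$.

**(C3)** There are jointly measurable random linear functionals $\mathcal L_t$, acting on smooth functions with compact support in the interior of $Q$, such that

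$$E\phi(X(t))-E\phi(X(0))=\int_0^tE(\mathcal L_u\phi)\,du,\qquad|\mathcal L_t\phi|\le L\|\phi\|_r.$$

Moreover $\mathcal L_t\phi\ge0$ whenever $\phi\ge0$ and $X(t)$ is outside the support of $\phi$.

Condition (C3) is Dynkin's formula together with a bound on the order of the generator. Suppose that subjects enter and leave the risk set at bounded rates. Then (C3) holds, for a suitable $L$, in each of these cases:

- with $r=0$, if $Z$ is constant in time or jumps at a bounded rate;
- with $r=1$, if $Z$ moves at bounded speed;
- with $r=2$, if $Z$ is an Itô process with bounded drift and volatility;
- with general $r$, if $Z$ is a pure jump process whose jump kernel $\nu_t$ has $\int\min(|y|^r,1)\,\nu_t(dy)$ bounded, small jumps being compensated when $r>1$.

No Markov property is required. Define

$$R_n=\inf_{\tilde A}\ \sup_{\mathcal P(\beta,\gamma,r)}E\sup_{0\le t\le1}|\tilde A(t)-A(t,0)|,$$

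where the infimum is over all estimators. Throughout, $s$ is given by (1.2), and $c,C$ are positive constants that depend on neither $n$ nor the member of the class.

### 3.2 Main Theorems

**Theorem 1** *Under (C1)–(C3), the estimator (2.2) satisfies*

$$E\sup_{0\le t\le1}|\hat A(t)-A(t,0)|\le C\big(n^{-\beta/(2\beta+p)}+n^{-s/p}\big).$$

**Theorem 2** *Let $\eta>0$. For the class $\mathcal P(\beta,\gamma,r)$ and all sufficiently large $n$:*

1. $R_n\ge c\,n^{-\beta/(2\beta+p)}$.
2. $R_n\ge n^{-s/p-\eta}$.
3. *If $\gamma=0$ and $\beta<r$, then $R_n\ge c$. If $\gamma=0$ and $\beta=r$, then $R_n\ge c/\log n$.*

*For $r>0$, Parts (2) and (3) already hold for estimating the single number $A(1,0)$ from survival data with no censoring before time $1$, when $A(1,\cdot)$ is known to be constant on $Q$. The covariate may in addition be required to move at bounded speed if $r=1$, and to be a continuous martingale with bounded volatility if $r=2$.*

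Part (1) is the usual bound of Stone (1980), included for completeness. The two theorems give the following at once.

**Corollary** *For the class $\mathcal P(\beta,\gamma,r)$, (1.3) holds. Moreover $R_n\asymp n^{-\beta/(2\beta+p)}$ if and only if*

$$\max(\gamma,\beta-r)\ge\frac{p\beta}{2\beta+p}. \tag{3.1}$$

## 4 The Case of Two Derivatives

### 4.1 Local Linear Estimates with a Single Bandwidth

Let $\beta=2$, so that $U(y)=(1,y')'$. The kernel estimator of Li and Doss with bandwidth $b=b_n$ is

$$A_n(t)=\sum_{i=1}^n\int_0^tU(0)'\Big\{\sum_{l=1}^n(wUU')\Big(\frac{X_l(u)}b\Big)\Big\}^{-1}(wU)\Big(\frac{X_i(u)}b\Big)\,dN_i(u), \tag{4.1}$$

where the integrand is zero if the matrix is singular. Write $e_1$ for the first coordinate vector.

**Theorem 3** *In (4.1) let $w$ be any bounded, compactly supported, almost everywhere continuous density. Let $b$ be nonrandom, with $b\to0$ and $nb^p/\log n\to\infty$. Let $0\le\gamma\le2$ and $s=\max(\gamma,1)$. There are models $P_n\in\mathcal P(2,\gamma,1)$, in which $Z(t)=Z(0)+v_0te_1$ for a constant $v_0>0$, such that*

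$$\liminf_{n\to\infty}P_n\Big(A_n(1)-A(1,0)\ge c\{b^s+(nb^p)^{-1/2}\}\Big)\ge\frac14 .$$

No such bandwidth gives a worst-case rate better than $n^{-s/(2s+p)}$. When $\gamma<2$ this is polynomially slower than the rate in Theorem 1, for every $p$. The example is the cohort effect of Section 1. With one covariate and $\gamma\le1$, (4.1) is limited to $n^{-1/3}$, while (2.2) attains $n^{-2/5}$.

### 4.2 Remarks on the Rates

Condition (R1) of Li and Doss, imposed uniformly near the point of interest, corresponds to $\gamma=\beta=2$. The Corollary shows how far it can be relaxed while keeping $\beta=2$.

| Covariate | $r$ | Exponent when $\gamma=0$ | $n^{-2/(p+4)}$ is attainable |
|---|---|---|---|
| Fixed, or jumping at a bounded rate | 0 | $2/(p+4)$ | always |
| Bounded speed | 1 | $\min\{2/(p+4),1/p\}$ | iff $p\le4$ or $\gamma\ge2p/(p+4)$ |
| Itô process | 2 | $0$ | iff $\gamma\ge2p/(p+4)$ |

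In particular, with one covariate the rate $n^{-2/5}$ is attainable exactly when $\gamma\ge2/5$ or $r\le8/5$.

When (3.1) fails we determine the exponent, but not the factor $n^{o(1)}$. For $\gamma=0$ and $\beta=r=2$ we exclude polynomial rates, and do not decide whether $R_n\to0$. The designs used for Parts (2) and (3) of Theorem 2 are rough, so those bounds are not claimed under the Lipschitz condition (R2) of Li and Doss. The martingales used for $r=2$ are not Markov, and their volatility vanishes part of the time.

## 5 Proofs of the Theorems

To prove Theorem 1 we need two lemmas. The first bounds the total turnover in a small cube.

**Lemma 5.1** *Assume (C1) and (C3). Let $I=x+(-\rho,\rho)^p$, where $x\in[-1/2,1/2]^p$ and $\rho\le1/4$. There is a continuous nondecreasing function $\Lambda:[0,1]\to[0,C]$ such that, for $u<t$ and every continuous $\phi$ with compact support in $I$,*

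$$|E\phi(X(t))-E\phi(X(u))|\le\rho^p\big(\|\phi\|_r+\rho^{-r}\|\phi\|_0\big)\{\Lambda(t)-\Lambda(u)\}.$$

**Proof** By mollification we may take $\phi$ smooth. Let $I^*=x+(-2\rho,2\rho)^p$. Choose a smooth $\zeta$ supported in $I^*$, with $0\le\zeta\le1$, $\zeta=1$ on $I$ and $\|\zeta\|_r\le C\rho^{-r}$. Put

$$\lambda(t)=E[\mathcal L_t\zeta;\ X(t)\notin I^*]\ge0.$$

Since $P(X(t)\in I^*)\le C\rho^p$,

$$\int_0^1\lambda=E\zeta(X(1))-E\zeta(X(0))-\int_0^1E[\mathcal L_t\zeta;\ X(t)\in I^*]\,dt\le C\rho^{p-r}.$$

Both functions $\|\phi\|_0\zeta\pm\phi$ are nonnegative, so $|\mathcal L_t\phi|\le\|\phi\|_0\mathcal L_t\zeta$ when $X(t)\notin I^*$. Hence

$$|E\mathcal L_t\phi|\le C\rho^p\|\phi\|_r+\|\phi\|_0\lambda(t),$$

and we may take $\Lambda(t)=Ct+\rho^{r-p}\int_0^t\lambda$. ∎

For fixed $x$, regard (2.1) as a function of a configuration $\mathbf X=(X_1,\dots,X_n)$. Let $n_j$ be the number of its points in $I_j=x+(-\delta_j,\delta_j)^p$. For a sufficiently large constant $q=q(p,\beta)$ put

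$$\Gamma_j=2^{qj}(1+n_j)^q\,1\{\det G_{j-1}<1\},$$

with $\det G_{-1}=0$. We write $\psi_j$ for any bound of the form $C\exp(-c2^j)$. Such bounds absorb powers of $2^j$, and both they and their square roots are summable.

**Lemma 5.2** *Let $X_1,\dots,X_n$ be independent, each with a density on $Q$ between $c_0$ and $C_0$, except that one of them may equal $\dagger$. Then $P(\det G_j<1)\le C\exp(-c2^{jp})$ and $E\Gamma_j^2\le\psi_j$.*

**Proof** The matrix $\int wUU'$ is positive definite and $n\delta_j^p=2^{jp}$. So the least eigenvalue of $EG_j$ is at least $c2^{jp}$. Each entry of $G_j$ is a sum of independent bounded variables with total variance at most $C2^{jp}$. Bernstein's inequality gives the first assertion for large $j$, and the remaining $j$ are absorbed in $C$. Every fixed moment of $n_j$ is bounded by a constant times a power of $2^j$. The second assertion now follows from the Schwarz inequality. ∎

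**Proof of Theorem 1** For bounded Borel $\phi$ on $Q$, define

$$F_j(\mathbf X,x;\phi)=\sum_i\ell_{ij}\phi(X_i)-\pi_j\phi(x).$$

This is linear in $\phi$ and vanishes on polynomials of degree at most $m$. We begin with some deterministic bounds.

We have $\chi(\det G)G^{-1}=\{\chi(\det G)/\det G\}\operatorname{adj}G$, and $\chi(y)/y$ has bounded derivatives of all orders. The entries of $G_0,\dots,G_j$ are at most $Cn_j$ in absolute value, and $\pi_j=0$ unless $\det G_{j-1}<1$. Subtracting a Taylor polynomial from $\phi$, we obtain

$$\sum_i|\ell_{ij}|\le C\Gamma_j,\qquad|F_j(\mathbf X,x;\phi)|\le C\Gamma_j\delta_0^a\|\phi\|_a\quad(0\le a\le\beta). \tag{5.1}$$

Let a superscript $(i)$ indicate that $X_i$ is replaced by $\dagger$. Let $D_i(z)$ be the change in $F_j$ when the $i$th point is moved from $\dagger$ to $z$. This function has compact support in $I_j$. Adding a point cannot decrease $\det G_{j-1}$, so $D_i\equiv0$ unless $\det G_{j-1}^{(i)}<1$. We claim that

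$$\|D_i\|_0\le C\Gamma_j^{(i)}\delta_0^a\|\phi\|_a\quad(0\le a\le\beta),\qquad\|D_i\|_r\le C\Gamma_j^{(i)}\delta_0^{\beta-r}\|\phi\|_\beta\quad(r<\beta). \tag{5.2}$$

The first bound follows from (5.1). For the second, replace $\phi$ by its Taylor remainder at $x$ and use the variable $y=(z-x)/\delta_j$. In this variable the remainder has $\beta$-norm at most $C\delta_j^\beta\|\phi\|_\beta$. At most $1+n_j^{(i)}$ weights are nonzero. Each is a smooth function of $y$, whose derivatives of order at most $\lceil\beta\rceil$ are bounded by $C$ times a fixed power of $2^j(1+n_j^{(i)})$. The product rule bounds the $r$-norm of $D_i$ in $y$ by $C\Gamma_j^{(i)}\delta_0^\beta\|\phi\|_\beta$. Returning to $z$ costs at most a factor $\delta_0^{-r}$, which proves (5.2).

Now put

$$\mathcal M_j(t)=\sum_i\int_0^t\!\int K_h(x)\ell_{ij}(u,x)\,dx\,dM_i(u),\qquad V_j(u)=\int K_h(x)F_j(\mathbf X(u),x;\alpha(u,\cdot))\,dx,$$

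and $\pi_*=1-\sum_j\pi_j$. Then

$$\begin{aligned}
\hat A(t)-A(t,0)={}&\sum_j\mathcal M_j(t)+\sum_j\int_0^tV_j(u)\,du\\
&+\Big\{\int K_h(x)A(t,x)\,dx-A(t,0)\Big\}-\int K_h(x)\int_0^t\pi_*(u,x)\alpha(u,x)\,du\,dx.
\end{aligned}$$

The term in braces is $O(h^\beta)$ uniformly in $t$. Since $0\le\pi_*\le1\{\det G_J<1\}$ and $2^{Jp}>8^{-p}n$, the last term has expected supremum $O(e^{-cn})$. We shall show that

(I) $E\sup_t\mathcal M_j(t)^2\le\psi_j/(nh^p)$;

(II) $\operatorname{Var}V_j(u)\le\psi_j/(nh^p)$ for every $u$;

(III) $\sup_t\big|\int_0^tEV_j(u)\,du\big|\le\psi_j\delta_0^s$.

Statement (II) bounds $E\int_0^1|V_j-EV_j|$. Since $h^\beta=(nh^p)^{-1/2}$ and $\delta_0=n^{-1/p}$, summing over $j$ then proves the theorem.

We first prove (I). As a function of $x$, $\ell_{ij}(u,x)$ is supported in a cube of volume $(2\delta_j)^p$. By the Schwarz inequality, (5.1) and Lemma 5.2,

$$E\sum_i\Big(\int K_h\ell_{ij}\,dx\Big)^2\le(2\delta_j)^p\int K_h^2\,E\sum_i\ell_{ij}^2\,dx\le\frac{\psi_j}{nh^p}.$$

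As $\alpha\le B$ on $Q$, Doob's inequality gives (I).

For (II) we use the Efron–Stein inequality in the form $\operatorname{Var}V_j\le\sum_iE(V_j-V_j^{(i)})^2$; see Boucheron, Lugosi and Massart (2013, Theorem 3.1). Take $\phi=\alpha(u,\cdot)$. Since $X_i$ is independent of $\Gamma_j^{(i)}$, (5.2) with $a=0$ gives $ED_i(X_i)^2\le\psi_j\delta_j^p$. The same Schwarz inequality yields

$$\operatorname{Var}V_j(u)\le\sum_i(2\delta_j)^p\int K_h^2\,ED_i(X_i)^2\,dx\le\frac{\psi_j}{nh^p}.$$

We turn to (III). Fix $j$ and $x$, and let $\mu_u(\phi)=EF_j(\mathbf X(u),x;\phi)$. By (5.1),

$$|\mu_u(\phi)|\le\psi_j\delta_0^a\|\phi\|_a\qquad(0\le a\le\beta). \tag{5.3}$$

Taking $a=\gamma$ proves (III) when $s=\gamma$.

Otherwise $s=\beta-r>0$. For $u<t$, change the laws of the $n$ points from that of $X(u)$ to that of $X(t)$, one point at a time. At the $i$th change, condition on the other points and apply Lemma 5.1 to $D_i$, with $I=I_j$. By (5.2), Lemma 5.2 and $n\delta_j^p=2^{jp}$,

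$$|\mu_t(\phi)-\mu_u(\phi)|\le\psi_j\delta_0^{\beta-r}\|\phi\|_\beta\{\Lambda(t)-\Lambda(u)\}. \tag{5.4}$$

Thus $u\mapsto\mu_u(\phi)$ is continuous for smooth $\phi$. For fixed $n$ we also have $|\mu_u(\phi)|\le C_n(\int_Q|\phi|+|\phi(x)|)$ uniformly in $u$. By approximation, continuity holds for every bounded Borel $\phi$.

Write $A_t=A(t,\cdot)$. By dominated convergence and Fubini's theorem, $\int_0^t\mu_u(\alpha(u,\cdot))\,du$ is the limit, over partitions $0=t_0<\dots<t_k=t$ with mesh tending to zero, of

$$\sum_{l=1}^k\mu_{t_l}(A_{t_l}-A_{t_{l-1}})=\mu_t(A_t)-\sum_{l=1}^{k-1}(\mu_{t_{l+1}}-\mu_{t_l})(A_{t_l}).$$

By (5.3), (5.4) and (C2), this is at most $\psi_j\delta_0^{\beta-r}$ in absolute value. Integrating against $|K_h(x)|$ proves (III). ∎

**Proof of Theorem 2** Put $\alpha_0=\min(1,B,L)/4$. Fix a smooth $\Phi\ge0$ with compact support in $(-1,1)^p$ such that

$$\sum_{v\in\mathbb Z^p}\Phi(z-v)=1. \tag{5.5}$$

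We use the following elementary fact. Suppose that $A(1,0)$ is constant under each of two priors, and that the two values differ by $\Delta$. If the two marginal laws of the data are within $1/2$ in total variation, then every estimator has maximal absolute risk at least $\Delta/4$.

For Part (1), let $Z$ be constant in time and uniform on $[-2,2]^p$. Compare the hazard rates $\alpha_0$ and $\alpha_0+ch^\beta\Phi(z/h)$. For small $c$ both models belong to the class, and the Kullback–Leibler divergence between the samples is at most $Cc^2nh^{2\beta+p}=Cc^2$. Since $\Phi(0)=1$, Pinsker's inequality gives Part (1). This implies Part (2) when $r=0$.

Assume from now on that $r>0$. Fix $0<\eta_0\le1$ and put

$$k=\lceil7/\eta_0\rceil,\qquad\delta=n^{-(1+\eta_0)/p}.$$

Choose an integer $d>p/r$, and let $\kappa,\Pi_0,\Pi_1$ be given by Lemma A.1 of the Appendix for this $k$ and $d$. Constants may now depend on $\eta_0$.

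*The steps.* Let $\xi=(4l+2)\delta$, where $l$ is uniform on $\{-2k,\dots,2k-1\}$. This variable is symmetric, $|\xi|\le8k\delta$, and its atoms have mass $1/(4k)$. A *step* is a real process that starts at $0$ and is run for a time $\tau$. We use one of three kinds throughout, with $c_1$ a small constant.

(a) For any $r$, it waits an exponential time of rate $c_1\delta^{-r}$, makes one jump distributed as $\xi$, and stops.

(b) For $r=1$, it travels to $\xi$ at speed $c_1$ and stops.

(c) For $r=2$, it is $c_1$ times a Brownian motion, stopped when its absolute value reaches an independent copy of $|\xi|$.

Without the time limit, the final displacement has the law of $\xi$ in each case. Say that a step *fails* if it is unfinished at time $\tau$. Take $\tau\asymp\delta^r\log n$, with a large enough constant that failure has probability at most $n^{-6}$. In case (c) this uses the exponential tail of the Brownian exit time. Adjust $\tau$ by a bounded factor so that $1/\{3\cdot4^p(k+1)\tau\}$ is an integer.

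*Sites and parameters.* Divide $[0,1]$ into *blocks*, each made of three phases of length $\tau$. A *round* consists of $k+1$ consecutive blocks. A *cycle* consists of $4^p$ consecutive rounds, one for each *color* in $(\mathbb Z/4\mathbb Z)^p$.

The *cells* are those cubes $\delta\{v+(-1,1)^p\}$, $v\in\mathbb Z^p$, that meet $Q$. The color of a cell is $v$ modulo $4$. Cells of one color are disjoint. A displacement $\xi e_1$ carries any point of a cell outside all cells of that color.

A *site* is a cell together with a round of the same color. Give each site its own parameter

$$(g,a)\in[1/2,1]^{k+1}\times[-1,1]^{k+1},\qquad\sum_ja_j=\theta,$$

where $\theta\in\{0,\kappa\}$ is common to all sites.

*The model.* A subject starts uniformly on $[-2,2]^p$. In each block it makes one independent step in the direction $e_1$. It does so either *early*, in the first phase, or *late*, in the third. At other times it is at rest.

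The subject *visits* a site in block $j$ if it is in the site's cell at the start of the $j$th block of the site's round. The timing of its step is decided as follows.

- On its first visit to a site, in block $j$, it steps late with probability $g_j$ and early otherwise.
- On any later visit to the same site it steps early.
- When it is not visiting a site it steps late.

The position after $b$ blocks is $Z(0)+W_be_1$, where $W_b$ is the sum of the first $b$ steps. It does not depend on the timing decisions.

During the middle phase of the $j$th block of a round, let

$$\alpha(t,z)=\alpha_0+\epsilon\sum_va_j^{(v)}\Phi(z/\delta-v),\qquad\epsilon=c_2\min(\delta^\gamma,\delta^\beta/\tau), \tag{5.6}$$

where the sum is over the sites of that round. At all other times let $\alpha=\alpha_0$. Given the covariate path, generate a Poisson process with intensity $\alpha(t,Z(t))$, and let the survival time be its first point. We take left-continuous versions of $Z$ and $Y$.

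We shall show that, for small $c_1,c_2$ and large $n$,

(I) every such model belongs to $\mathcal P(\beta,\gamma,r)$, and

$$A(1,z)=\alpha_0+\frac{\epsilon\theta}{3\cdot4^p(k+1)}\qquad(z\in Q); \tag{5.7}$$

(II) if the site parameters are drawn independently, either all from $\Pi_0$ or all from $\Pi_1$, then the total variation distance between the two laws of the data tends to zero.

We first prove (I). The sum in (5.6) has $\gamma$-norm at most $C\delta^{-\gamma}$ and $\beta$-norm at most $C\delta^{-\beta}$. For small $c_2$ we therefore have $0\le\alpha\le2\alpha_0$ and $\|\alpha(t,\cdot)\|_\gamma\le B$. By (5.5), the integral of $\alpha-\alpha_0$ over a complete cycle equals $\epsilon\tau\theta$ at every point of $Q$. This gives (5.7). The integral over part of a cycle has $\beta$-norm at most $C\epsilon\tau\delta^{-\beta}\le Cc_2$. Thus (C2) holds.

While a step is in progress, the generator of the motion in the three cases is

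$$c_1\delta^{-r}E\{\phi(z+\xi e_1)-\phi(z)\},\qquad\pm c_1\partial_1\phi(z),\qquad\tfrac12c_1^2\partial_1^2\phi(z).$$

It is zero at other times. For small $c_1$ each expression is at most $L\|\phi\|_r/2$ in absolute value; for the first we use the symmetry of $\xi$ when $r>1$. Death adds the term $-\alpha\phi$, which obeys the same bound. The sign condition is immediate, so (C3) holds.

To check (C1), let $t$ lie in block $b$. Given all the steps, $Z(t)$ is one of two fixed translates of $Z(0)$, according as the current step is early or late. Its density is therefore at most $2\cdot4^{-p}\le C_0$.

For the lower bound, let $E_b$ be the event that $|W_{b-1}|\le1/2$, that no earlier step of the current round has failed, and that $W_{b-1}\ne W_{b'-1}$ for every earlier block $b'$ of that round. This event depends only on the steps. We have $EW_{b-1}^2\le C\delta^2/\tau\to0$. Also, a nonempty sum of independent copies of $\xi$ vanishes with probability at most $1/(4k)$. Hence $P(E_b)\ge3/4-o(1)\ge1/2$.

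On $E_b$ the differences $W_{b-1}-W_{b'-1}$ are nonzero multiples of $2\delta$, so the subject is not making a repeat visit. Given $Z(0)$ and the steps, it then steps late with probability at least $1/2$. In that case $Z(t)-Z(0)$ is a function of the steps with norm at most $1$. Given the whole path, the subject survives with probability at least $e^{-2\alpha_0}\ge1/2$. So the density of $X(t)$ on $Q$ is at least $4^{-p}/8\ge c_0$. This proves (I).

We now prove (II). Enlarge the data to include all initial positions, step paths, timing decisions and Poisson processes. Call the initial positions and step paths the *skeleton*. Its law does not depend on the parameters, and it determines all visits.

Call the skeleton *good* if no step fails and no site is visited by more than $k$ subjects. There are at most $n/\tau\le Cn^5$ steps and at most $C\delta^{-p}/\tau\le Cn^6$ sites. A given subject visits a given site with probability at most $(k+1)\delta^p$. The probability that the skeleton is not good is therefore at most

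$$Cn^{-1}+Cn^6(n\delta^p)^{k+1}\le Cn^{-1}. \tag{5.8}$$

Fix a good skeleton and a site. Suppose that its $i$th visitor first visits in block $j_i$, at a point where $\Phi(z/\delta-v)$ equals $\Phi_i$. Record the symbol $*$ if that visitor steps early. Otherwise record the number of its Poisson points in the middle phase of that block. Given the site parameter, these records are independent, with probabilities

$$q_i(*)=1-g_{j_i},\qquad q_i(l)=g_{j_i}\operatorname{Poi}\big(l;\ \tau\alpha_0+\tau\epsilon\Phi_ia_{j_i}\big),\quad l\ge0. \tag{5.9}$$

A subject that steps early spends the middle phase outside all cells of the current color. So every Poisson process has rate $\alpha_0$ outside the recorded phases. Within a recorded phase its points are uniform given their number. Consequently the enlarged data can be generated from the skeleton and the records without knowledge of the parameters. Under either prior, the records of different sites are conditionally independent given the skeleton.

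Expand $\prod_iq_i$ in powers of $g$ and $a$. Its degree in $g$ is at most $k$. By (5.9), any monomial containing $a_j$ also contains $g_j$. Lemma A.1 shows that the terms of degree at most $d$ in $a$ have the same expectation under $\Pi_0$ and $\Pi_1$.

To bound the other terms, use the generating function identity

$$e^{(\lambda+y)(\zeta-1)}=e^{\lambda(\zeta-1)}\sum_{l\ge0}\frac{y^l(\zeta-1)^l}{l!}.$$

It shows that the coefficient of $y^l$ in $\operatorname{Poi}(\cdot\,;\lambda+y)$ has $\ell^1$ norm at most $2^l/l!$. Summed over all possible records, the terms of degree greater than $d$ thus contribute at most

$$\sum_{l>d}\frac{(2k\tau\epsilon)^l}{l!}\le C\tau^{d+1}.$$

Adding over sites and using (5.8), the total variation distance is at most $Cn^{-1}+C\delta^{-p}\tau^d$. This tends to zero because $rd>p$, and (II) follows.

By (5.7) and (II), $R_n\ge c\epsilon$. In all cases $\epsilon\ge c\delta^s/\log n$, so choosing $\eta_0s/p<\eta$ gives Part (2). If $\gamma=0$, then $\epsilon=c_2$ for large $n$ when $\beta<r$, and $\epsilon\ge c/\log n$ when $\beta=r$. This gives Part (3). The last assertions of the theorem follow from (5.7) and the use of steps (b) and (c). ∎

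**Proof of Theorem 3** Keep $\alpha_0$ as above, let $v_0=\min(1,L)/2$, and let $\omega$ be a large constant to be chosen. Give $Z(0)$ a density on $[-2,2]^p$ proportional to $1+\frac12\cos(\omega z_1/b)$. Put $Z(t)=Z(0)+v_0te_1$, and take survival data with no censoring before time $1$ and with

$$\alpha(t,z)=\alpha_0+\epsilon\cos\{\omega(z_1-v_0t)/b\},\qquad\epsilon=c_3b^s.$$

Then

$$A(t,z)=\alpha_0t+\frac{\epsilon b}{\omega v_0}\big[\sin(\omega z_1/b)-\sin\{\omega(z_1-v_0t)/b\}\big]. \tag{5.10}$$

The oscillating terms of $\alpha$ and $A$ have norms $O(\epsilon b^{-\gamma})$ and $O(\epsilon b^{-1})$ in (C2). So (C2) holds for small $c_3=c_3(\omega)$. For large $n$, (C1) is clear, and (C3) holds with generator $v_0\partial_1\phi-\alpha\phi$. Subject $i$ has the constant hazard rate $\alpha_0+\epsilon\sigma_i$, where $\sigma_i=\cos(\omega Z_{i1}(0)/b)$.

For a bounded, compactly supported, almost everywhere continuous $\phi$, and $l\in\{0,1\}$, define

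$$H_l(t;\phi)=\frac1{nb^p}\sum_iY_i(t)\phi(Z_i(t)/b)\,\sigma_i^l.$$

With $\vartheta=\omega(y_1-v_0t/b)$, we claim that uniformly in $t$

$$H_l(t;\phi)=4^{-p}e^{-\alpha_0t}\int\phi(y)\big(1+\tfrac12\cos\vartheta\big)\cos^l\vartheta\,dy+o_P(1). \tag{5.11}$$

A change of variables gives this formula for the mean. To control the fluctuation, use a time grid of mesh at most $\lambda b$. Between consecutive grid points $t'<t''$, the $i$th summand differs from its value at $t'$ by at most

$$\operatorname{osc}_\lambda\phi(Z_i(t')/b)+|\phi(Z_i(t')/b)|\{Y_i(t')-Y_i(t'')\},$$

where $\operatorname{osc}_\lambda\phi(y)$ is the oscillation of $\phi$ on the open ball of radius $\lambda$ about $y$. This bound has expectation at most $Cb^p(\int\operatorname{osc}_\lambda\phi+b)$. Apply Bernstein's inequality to the sums at the grid points and to the sums of these bounds. There are $O(1/b)$ such sums for fixed $\lambda$, and $nb^p/\log n\to\infty$. So, after division by $nb^p$, all are simultaneously within $o_P(1)$ of their means. Since $\int\operatorname{osc}_\lambda\phi\to0$ as $\lambda\to0$, (5.11) follows.

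Let $G(t)=H_0(t;wUU')$ and $\Omega=\int wUU'$, so that $\int wU=\Omega U(0)$. By (5.11), the eigenvalues of $G(t)$ are bounded away from zero for all $t$, with probability tending to one. Moreover

$$(1+\tfrac12\cos\vartheta)\cos\vartheta=\tfrac14+\cos\vartheta+\tfrac14\cos2\vartheta.$$

By the Riemann–Lebesgue lemma, the oscillating integrals in (5.11) tend to zero as $\omega\to\infty$, uniformly in their phase. We may therefore fix $\omega$ so that, with probability tending to one,

$$U(0)'G(t)^{-1}H_1(t;wU)\ge1/5\qquad\text{for all }t.$$

Separating each $dN_i$ in (4.1) into its compensator and martingale parts, we obtain with probability tending to one

$$A_n(1)\ge\alpha_0+\epsilon/5+\mathcal M,\qquad\mathcal M=\frac1{nb^p}\sum_i\int_0^1\iota(t)\,U(0)'G(t)^{-1}(wU)(X_i(t)/b)\,dM_i(t).$$

Here $\iota(t)$ is the predictable indicator that the least eigenvalue of $G(t)$ exceeds a small constant.

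By (5.11) with $\phi=w^2UU'$, the predictable variation of $(nb^p)^{1/2}\mathcal M$ is $v_n+o_P(1)$, where the nonrandom $v_n$ are bounded away from zero and infinity. Its integrands are uniformly $O((nb^p)^{-1/2})$. A counting process martingale whose integrands tend uniformly to zero, and whose terminal predictable variation tends to one in probability, has an asymptotically standard normal terminal value (Li and Doss, 1993, Lemma A.4). Hence

$$\lim_nP_n\Big(\mathcal M\ge\tfrac12\{v_n/(nb^p)\}^{1/2}\Big)>\tfrac14.$$

Finally, (5.10) gives $A(1,0)=\alpha_0+O(\epsilon b)$, and the theorem follows. ∎

## Appendix

**Lemma A.1** *Let $k,d\ge1$. There are $\kappa\in(0,1/2]$ and probability measures $\Pi_0,\Pi_1$ for $(g,a)$ on $[1/2,1]^{k+1}\times[-1,1]^{k+1}$ with the following properties. Under $\Pi_0$, $\sum_ja_j=0$, and under $\Pi_1$, $\sum_ja_j=\kappa$. The two measures give the same integral to every monomial $g^\mu a^\nu$ such that*

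$$|\mu|\le k,\qquad|\nu|\le d,\qquad\nu_j>0\ \Rightarrow\ \mu_j>0.$$

**Proof** Let $\mathcal V$ be the span of these monomials. It is finite dimensional, contains the constants, and is invariant under translations of $a$. Let $\Pi_0$ be uniform on

$$[1/2,1]^{k+1}\times\Big\{a\in[-1/2,1/2]^{k+1}:\ \sum_ja_j=0\Big\}.$$

Suppose that $P=\sum_\mu g^\mu P_\mu(a)\in\mathcal V$ vanishes on this set. Then each $P_\mu$ vanishes on the hyperplane $\sum_ja_j=0$. But $P_\mu$ involves at most $k$ of the $k+1$ coordinates of $a$, and any $k$ coordinates vary freely on that hyperplane. So $P=0$. The $L^2(\Pi_0)$ inner product is therefore nondegenerate on $\mathcal V$.

For each $\kappa$ there is consequently a unique $\rho_\kappa\in\mathcal V$ such that

$$\int P\rho_\kappa\,d\Pi_0=\int P(g,a-\kappa e_1)\,d\Pi_0\qquad(P\in\mathcal V).$$

It depends continuously on $\kappa$, and $\rho_0=1$. Choose $\kappa\in(0,1/2]$ so small that $\rho_\kappa>0$ on the support of $\Pi_0$. Taking $P=1$ shows that $\rho_\kappa\,d\Pi_0$ is a probability measure. Let $\Pi_1$ be its image under $a\mapsto a+\kappa e_1$. Applying the last display to $P(g,a+\kappa e_1)$ gives $\int P\,d\Pi_1=\int P\,d\Pi_0$ for every $P\in\mathcal V$. ∎

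## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. H. Poincaré Probab. Statist.* **47** 1171–1196.

Dabrowska, D. M. (1987). Nonparametric regression with censored survival time data. *Scand. J. Statist.* **14** 181–197.

Fan, J. and Zhang, W. (1999). Statistical estimation in varying coefficient models. *Ann. Statist.* **27** 1491–1518.

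Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52** 793–816.

Li, G. and Doss, H. (1993). An approach to nonparametric regression for life history data using local linear fitting. Technical Report 93-16C. Journal version: *Ann. Statist.* **23** (1995) 787–823. Our references use the numbering of the report.

Linton, O. B., Nielsen, J. P. and van de Geer, S. (2003). Estimating multiplicative and additive hazard functions by kernel methods. *Ann. Statist.* **31** 464–492.

McKeague, I. W. and Utikal, K. J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18** 1172–1187.

Nielsen, J. P. and Linton, O. B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. *Ann. Statist.* **23** 1735–1748.

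Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16** 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.
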